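# Clustering in Many Norms at Once: Tight Bounds on the Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Singular Value Decomposition (SVD) of a matrix is a best rank $k$ approximation in the Frobenius norm, in the 2-norm, and in every other unitarily invariant norm. We ask how much of this survives when the rows must be partitioned into clusters and replaced by centroids. One partition with $K$ clusters is compared, in each norm, with the best partition into $k$ clusters for that norm. For the Frobenius norm and the 2-norm, $K=k^2$ loses nothing. We show that for fixed $\delta>0$ and $k^{1+\delta}\le K\le k^2/8$, the worst-case loss is a factor $\Theta((k/\log k)^{1/4})$.

This is the first step of a staircase. For fixed $t$ and $\delta$, and $k^{t+\delta}\le K\le\frac12(k/2)^{t+1}$, the loss is $\Theta((k/\log k)^{1/(2t)})$ over all unitarily invariant norms and $\Theta((k/\log k)^{1/(2t^2)})$ over all Schatten norms. Finally, for $0<\epsilon\le1$, a loss of $1+\epsilon$ takes $k^{\Theta(\log(k/\epsilon))}$ clusters for all unitarily invariant norms, and $k^{\Theta(\sqrt{\log k})}$ for all Schatten norms when $\epsilon$ is fixed. The bounds hold for large $k$ and concern existence, not running time. Apart from the dependence on $\epsilon$, the lower bounds are attained by directed graphs.

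**Keywords:** Singular Value Decomposition, $k$-means clustering, unitarily invariant norms, simultaneous approximation

## 1. Introduction

Drineas, Frieze, Kannan, Vempala, and Vinay (2004) study two ways of clustering the rows of an $m\times n$ matrix $A$, such as the adjacency matrix of a graph. Their Discrete Clustering Problem (DCP) asks for a partition into $k$ clusters with the least $k$-means cost, and they solve it to within a factor of 2. Their generalized clustering replaces the clusters by singular vectors. One argument for the generalized clustering is their Lemma 2: its error matrix is smallest in the Frobenius norm and in the 2-norm at the same time. By a theorem of Mirsky (1960), it is smallest in every unitarily invariant norm.

Their guarantee for discrete clusters concerns the Frobenius norm alone. In this paper we determine how far it can be extended toward the guarantee for generalized clusters, allowing unlimited time and additional clusters. We first construct matrices for which very many additional clusters are needed (Section 3). We then show that these examples are essentially the worst (Sections 4 and 5).

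### 1.1. The discrete clustering problem in two norms

A *$K$-partition* is a partition of the rows into at most $K$ clusters. We identify it with the orthogonal projection $P$ that averages over each cluster, so $PA$ replaces every row by its centroid. For a given norm, put

$$\mathbf{opt}=\min\{\|A-QA\|:\ Q\text{ is a }k\text{-partition}\}.$$

The Frobenius norm gives DCP. The 2-norm measures the largest within-cluster variance in any one direction.

Let $\mathcal N$ be a family of norms. We write $\alpha_{\mathcal N}(k,K)$ for the least $\alpha$ such that every matrix, of any size, has a $K$-partition $P$ with

$$\|A-PA\|\le\alpha\cdot\mathbf{opt}\qquad\text{for every norm in }\mathcal N .$$

The partition that attains $\mathbf{opt}$ may change with the norm, but $P$ may not. Norms are not squared.

Suppose $\mathcal N$ consists of the Frobenius norm and the 2-norm. With $k$ clusters one can achieve $\alpha=1+k^{1/4}$. With $k^2$ clusters one can achieve $\alpha=1$, by intersecting the two optimal partitions. One might hope that $2k$ clusters give a constant factor, by pooling the two sets of centers. We show that even $k^2/8$ clusters gain only a logarithmic factor. For fixed $\delta>0$ and large $k$,

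$$\alpha_{\mathcal N}(k,K)=\Theta\big((k/\log k)^{1/4}\big)\qquad\text{whenever } k^{1+\delta}\le K\le k^2/8. \tag{1}$$

### 1.2. Larger families of norms

Let $\mathcal U$ be the family of all unitarily invariant norms. Fix a closed interval $J\subseteq[0,1]$ of length $\tau>0$, and let $\mathcal S$ be the family of Schatten $p$-norms with $1/p\in J$. Thus $J=[0,1]$ gives all Schatten norms, and $J=[0,1/2]$ gives those between the 2-norm and the Frobenius norm.

For these families the best factor drops at each integer power of $k$ and is nearly constant in between. For a fixed integer $t\ge1$, fixed $\delta>0$, large $k$, and $k^{t+\delta}\le K\le\frac12(k/2)^{t+1}$,

$$\alpha_{\mathcal U}(k,K)=\Theta\big((k/\log k)^{1/(2t)}\big),\qquad \alpha_{\mathcal S}(k,K)=\Theta\big((k/\log k)^{\tau/(2t^2)}\big). \tag{2}$$

The implied constants depend only on $t$, $\delta$ and $\tau$.

### 1.3. A discrete form of Mirsky's theorem

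Let $K_{\mathcal N}(k,\alpha)$ be the least $K$ with $\alpha_{\mathcal N}(k,K)\le\alpha$. Since $m$ and $n$ are unbounded, it is not obvious that this is finite for $\alpha$ near 1. We prove that for $k>64$ and $0<\epsilon\le1$,

$$K_{\mathcal U}(k,1+\epsilon)=k^{\Theta(\log(k/\epsilon))}, \tag{3}$$

with absolute constants. In particular, no function of $k$ suffices for $\epsilon=0$. For every fixed $\alpha>1$, as $k\to\infty$,

$$K_{\mathcal U}(k,\alpha)=k^{\Theta(\log k)},\qquad K_{\mathcal S}(k,\alpha)=k^{\Theta(\sqrt{\log k})}. \tag{4}$$

So polynomially many clusters do not give any constant factor, even for the norms between the two considered by Drineas et al.

## 2. Linear algebra background

We write $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ for the singular values of $M$, padded with zeros. A unitarily invariant norm is a symmetric norm of this sequence, and we use the same symbol for the norm of the matrix and of the sequence. All norms of matrices below are of this kind. The Schatten $p$-norm is the $\ell_p$ norm of the sequence. The Frobenius norm is the case $p=2$, and the 2-norm $\|M\|_2=\sigma_1(M)$ is the case $p=\infty$. The Ky Fan $r$-norm is $\sigma_1+\dots+\sigma_r$. We write $I_d$ for the $d\times d$ identity.

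*Fan's dominance theorem* states that if $\|M\|\le\|M'\|$ in every Ky Fan norm, then the same holds in every unitarily invariant norm. For this and the other standard facts used here, see Bhatia (1997).

For a partition $P$, abbreviate $\sigma_i(P)=\sigma_i(A-PA)$. If the rows of $B$ are constant on each cluster of $P$, then $A-PA=(I-P)(A-B)$. Hence

$$\sigma_i(P)\le\sigma_i(A-B)\quad\text{for all } i. \tag{5}$$

So centroids are the best centers in every norm. Also, if $P$ refines $Q$, then $\sigma_i(P)\le\sigma_i(Q)$ for all $i$. The common refinement of $t$ $k$-partitions is a $k^t$-partition.

If $Q$ is a $k$-partition, then $QA$ has rank at most $k$. By Weyl's inequality, for any partition $P$,

$$\sigma_{i+k}(P)\le\sigma_{i+k}(A)\le\sigma_i(Q)\quad\text{for all } i. \tag{6}$$

In particular, the rank $k$ truncation $A_k$ of the SVD satisfies $\|A-A_k\|\le\mathbf{opt}$.

## 3. Lower bounds

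Throughout this section $k>64$. Let $\kappa$ be the power of two with $k/2\le\kappa<k$, let $G$ be the vector space over $\mathbb F_2$ with $\kappa$ elements, and put $d_0=\lceil8\ln\kappa\rceil$. Note that $d_0\le\kappa-1$.

### 3.1. A product of codes

Our matrices consist of independent blocks of columns. Removing the error in a block takes about $k$ clusters, whether the block has $d_0$ columns or $\kappa-1$.

**Lemma 1.** *If $d_0\le d\le\kappa-1$, there are $d$ distinct nontrivial characters of $G$ such that the resulting map $z:G\to\{-1,1\}^d$ satisfies $\|z(x)-z(x')\|^2\ge d$ for all $x\ne x'$.*

**Proof:** Choose $d$ nontrivial characters at random without replacement. At any $x\ne0$, more than half of all nontrivial characters equal $-1$. By the inequality of Hoeffding (1963), the probability that fewer than $d/4$ of the chosen ones do is at most $e^{-d/8}\le1/\kappa$. So some choice works for all $\kappa-1$ nonzero $x$. For that choice, $z(x)$ and $z(x')$ differ in at least $d/4$ places. □

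Given dimensions $d_1,\dots,d_T$ in this range, take the maps $z_1,\dots,z_T$ from Lemma 1. Given weights $h_1,\dots,h_T>0$, the *product matrix* has the row

$$m^{-1/2}\big(h_1z_1(x_1),\dots,h_Tz_T(x_T)\big)$$

for each $x\in G^T$. We allow all rows to be repeated equally often, and $m$ is the total number of rows. The columns are orthogonal, and those of block $j$ have length $h_j$.

Let $Q_j$ group the rows by $x_j$. Averaging over its $\kappa$ clusters fixes block $j$ and annihilates the other blocks. Thus

$$A-Q_jA\ \text{ has the singular value } h_i \text{ with multiplicity } d_i,\text{ for each } i\ne j, \tag{7}$$

and it has no other nonzero singular values.

**Lemma 2.** *Let $P$ be a $K$-partition of the product matrix. Write the squared Frobenius norm of block $j$ of $A-PA$ as $f_jd_jh_j^2$. Then in every norm,*

$$\|A-PA\|\ge f_jh_j\|I_{d_j}\|. \tag{8}$$

*If $K\le\kappa^T/2$, some $f_j$ is at least $1/(4T)$. If $K\le\kappa^{T/2}$, some $f_j$ is at least $1/8$.*

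**Proof:** The $d_j$ singular values of block $j$ of $A-PA$ lie in $[0,h_j]$, so their sum is at least $f_jd_jh_j$. By Fan's theorem the block has norm at least $f_jh_j\|I_{d_j}\|$. Deleting columns does not increase a norm, which gives (8).

Pick a uniformly random row, and let $X\in G^T$ be its label and $Y$ its cluster. Let $X'$ be the label of a row drawn independently and uniformly from the cluster $Y$. Put $p_j=\mathbf{Pr}(X_j\ne X'_j)$. By Lemma 1,

$$f_j=\frac{1}{2d_j}\mathbf E\|z_j(X_j)-z_j(X_j')\|^2\ge\frac{p_j}{2}.$$

We have

$$\mathbf{Pr}(X=X')=\sum_{x,y}\mathbf{Pr}(X=x,Y=y)\,\mathbf{Pr}(X=x\mid Y=y)\le K/\kappa^T .$$

So $K\le\kappa^T/2$ implies $\sum_jp_j\ge1/2$, which gives the first claim.

For the second we use entropies in bits. Fano's inequality (see Cover & Thomas, 2006) gives

$$H(X_j\mid Y)\le H(X_j\mid X_j')\le1+p_j\log_2\kappa .$$

On the other hand, $\sum_jH(X_j\mid Y)\ge H(X)-H(Y)\ge\frac T2\log_2\kappa$. Since $\log_2\kappa\ge6$, some $p_j$ is at least $1/3$. □

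### 3.2. Graphs with no clustering that suits all norms

We now choose dimensions and weights so that each block dominates the others in some norm. Directed graphs may have loops.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $k>64$ and $t\ge1$. Put $\gamma=1/(2t)$ for the family $\mathcal U$, and $\gamma=\tau/(2t^2)$ for the family $\mathcal S$. Then there are $t+1$ norms in the family, and a directed graph with adjacency matrix $A$, such that:*

*(a) every partition $P$ with at most $\frac12(k/2)^{t+1}$ clusters has $\|A-PA\|\ge\frac ct(k/\ln k)^\gamma\,\mathbf{opt}>0$ in one of these norms;*

*(b) every partition $P$ with at most $(k/2)^{(t+1)/2}$ clusters has $\|A-PA\|\ge c\,(k/\ln k)^\gamma\,\mathbf{opt}>0$ in one of these norms.*

*For $\mathcal S$, the values of $1/p$ are equally spaced and include both ends of $J$.*

**Proof:** Put $T=t+1$, $D=\lfloor((\kappa-1)/d_0)^{1/t}\rfloor$ and $d_j=d_0D^{j-1}$. Let $g=D^{1/2}$ for $\mathcal U$ and $g=D^{\tau/(2t)}$ for $\mathcal S$. In both cases $g$ is at least an absolute constant times $(k/\ln k)^\gamma$.

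If $g<2$, a large identity matrix proves the theorem, since every $K$-partition of $I_m$ has error at least $\|I_{m-K}\|\ge\frac12\|I_m\|$ when $m\ge2K$. So assume $g\ge2$. We shall choose weights, and a norm for each $j$, such that in the $j$th norm

$$\|A-Q_jA\|\le\frac4g\,h_j\|I_{d_j}\|. \tag{9}$$

For $\mathcal U$, take $h_j=g^{-j}$ and the Ky Fan $d_j$-norm. Here $d_ih_i=g^{i-j}d_jh_j$, so (7) gives

$$\|A-Q_jA\|\le\sum_{i<j}d_ih_i+\frac{d_jh_j}{g}\le\Big(\frac1{g-1}+\frac1g\Big)d_jh_j .$$

This implies (9).

For $\mathcal S$, let $\theta_1<\dots<\theta_T$ divide $J$ into $t$ equal parts, and take the Schatten norm with $1/p=\theta_j$. Define the weights by $h_1=1$ and $h_{i+1}=h_iD^{-(\theta_i+\theta_{i+1})/2}$. In the $j$th norm, block $i$ has norm

$$h_id_i^{\theta_j}=g^{-(i-j)^2}h_jd_j^{\theta_j}.$$

Since $2\sum_{l\ge1}g^{-l^2}\le2/(g-1)\le4/g$, the triangle inequality gives (9).

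By (8) and (9), the error of $P$ in the $j$th norm is at least $f_jg/4$ times $\mathbf{opt}$. Lemma 2 now gives (a) and (b) for the product matrix.

It remains to make this matrix a graph. Drop the weights and replace each character value $z$ by $(1+z)/2$. This only halves the error matrices of the unweighted matrix. Repeat each column of block $j$ exactly $\lceil h_j^2/h_T^2\rceil$ times. Repeating a column $w$ times has the same effect on all singular values as multiplying it by $\sqrt w$. So, up to a common scale, the weights are restored to within a factor $\sqrt2$, and we lose at most this factor in (9). Finally, repeat all rows equally often until they outnumber the columns, and add zero columns to obtain a square 0-1 matrix. □

For $t=1$ and $J=[0,1/2]$ the example is easy to picture. A heavy block with $O(\log k)$ columns determines the 2-norm, and a light block with $\Theta(k)$ columns determines the Frobenius norm. Each block can be described with $k$ clusters, but the two are independent.

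### 3.3. The dependence on $\epsilon$

To force more blocks than the range of dimensions allows, we add rows that no $K$-partition can compress. These rows fix the order in which a norm sees the blocks.

**Theorem 2.** *If $k>64$, $T\ge1$ is an integer, and $0\le\epsilon\le103^{-T}$, then $K_{\mathcal U}(k,1+\epsilon)>(k/2)^{T/2}$.*

**Proof:** Take the product matrix with all $d_j=d_0$ and with $h_j^2=17^j$. Put $b_j=(T-j)17^T$. Let $L$ be large and $H_L=\sum_{i\le L}1/i$. For each coordinate vector $u$ of each block $j$, append the $L$ rows

$$\sqrt{b_j/(iH_L)}\;u,\qquad i=1,\dots,L .$$

Let $P$ be a $K$-partition with $K\le\kappa^{T/2}$. Apply Lemma 2 to its restriction to the old rows, and fix $j$ with $f_j\ge1/8$. We use the unitarily invariant norm

$$\|M\|=\Big(\sum_{i\le jd_0}\sigma_i(M)^2\Big)^{1/2},$$

and put $b=b_1+\dots+b_j$.

Extend $Q_j$ by one cluster containing all new rows. This is a $k$-partition. If $R$ is its error matrix, then $R^TR$ is at most, in the semidefinite order, the diagonal matrix with $b_j$ on block $j$ and $b_i+17^i$ on each block $i\ne j$. These entries are nonincreasing from block to block. Therefore

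$$\mathbf{opt}^2\le d_0\Big(b+\sum_{i<j}17^i\Big)\le d_0\Big(b+\frac{17^j}{16}\Big).$$

Next, $\|A-PA\|^2$ is at least the sum of squares of the first $jd_0$ columns of $A-PA$. That sum can only decrease if we split each cluster into its old and new rows. The old rows then contribute at least $d_017^j/8$.

In a column of block $l$, the new rows have sum of squares $b_l$. Centering a set of $s$ new rows lowers this by the square of their sum divided by $s$. Since $\sum_{i\le s}i^{-1/2}\le2\sqrt s$, the decrease is at most $4b_l/H_L$. So the new rows contribute at least $d_0b(1-4K/H_L)$. Taking $L$ large in terms of $k$ and $T$, we get

$$\|A-PA\|^2\ge d_0\Big(b+\frac{3\cdot17^j}{32}\Big).$$

As $b+17^j/16\le T^217^T$ and $17^j/32\ge1/2$,

$$\frac{\|A-PA\|^2}{\mathbf{opt}^2}\ge1+\frac1{2T^217^T}>1+3\epsilon\ge(1+\epsilon)^2 .$$

Here we used $6T^217^T<103^T$. □

## 4. Common refinements

### 4.1. Refining a given number of partitions

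Let $\sigma^{(d)}(P)$ be the sequence $\sigma_1(P),\sigma_2(P),\dots$ with each of its first $d$ entries replaced by their average. This sequence is nonincreasing, and refining $P$ does not increase any entry. For $d=1$ its norm is $\|A-PA\|$. Larger $d$ will be needed in Section 5.

**Theorem 3.** *Let $1\le d<k\le N$ and $t\ge1$ be integers. Every matrix has*

*(a) a $k^t$-partition $P$ with $\|\sigma^{(d)}(P)\|\le\big((k/d)^{1/(2t)}+1\big)\,\mathbf{opt}$ for every norm in $\mathcal U$;*

*(b) a $k^t$-partition $P$ with $\|\sigma^{(d)}(P)\|\le\big((N/d)^{\tau/(2t^2)}+k/N\big)\,\mathbf{opt}$ for every norm in $\mathcal S$.*

**Proof:** We may assume that no $k$-partition has zero error.

(a) Let $F_P(r)=\sum_{i\le r}\sigma_i(P)$, extended linearly between integers. Then $F_P(r)$ is nondecreasing and $F_P(r)/r$ is nonincreasing. Put $g=(k/d)^{1/(2t)}$ and $r_i=dg^{2i-1}$ for $i=1,\dots,t$. For each $i$ take a $k$-partition that minimizes $F(r_i)$, and let $P$ be their common refinement.

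Let $Q$ be any $k$-partition. Every $r\in[d,k]$ is within a factor $g$ of some $r_i$, and $F_P(r_i)\le F_Q(r_i)$. The two monotonicity properties give $F_P(r)\le gF_Q(r)$. For $r>k$, (6) gives

$$F_P(r)\le F_P(k)+F_Q(r-k)\le(g+1)F_Q(r).$$

For $r\ge d$, the first $r$ entries of $\sigma^{(d)}(P)$ sum to $F_P(r)$. For $r<d$ they sum to $\frac rdF_P(d)\le g\frac rdF_Q(d)\le gF_Q(r)$. Fan's theorem completes the proof of (a).

(b) For $\theta\in J$, let $\varphi_P(\theta)$ be the logarithm of the $\ell_{1/\theta}$ norm of the first $N$ entries of $\sigma^{(d)}(P)$. Let $\psi(\theta)$ be the minimum of $\varphi_Q(\theta)$ over $k$-partitions $Q$. For $x\in[\ln d,\ln N]$ put

$$h(x)=\min_{\theta\in J}\big(\psi(\theta)-\theta x\big),\qquad \mathrm{gap}_\theta(x)=\psi(\theta)-\theta x-h(x).$$

Let $\eta=\tau\ln(N/d)/(2t^2)$. Since $h$ is concave, each set $C_\theta=\{x:\mathrm{gap}_\theta(x)\le\eta\}$ is a closed interval, possibly empty. We claim that $t$ of these intervals cover $[\ln d,\ln N]$.

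Put $x_0=\ln d$. Among the intervals containing $x_{i-1}$, choose one whose right endpoint $x_i$ is largest. One exists by compactness. Suppose that $x_t<\ln N$, and let $\vartheta_i$ attain the minimum defining $h(x_i)$.

The interval $C_{\vartheta_{i-1}}$ contains $x_{i-1}$, so it does not extend beyond $x_i$. The interval $C_{\vartheta_i}$ extends beyond $x_i$, so it does not contain $x_{i-1}$. Hence, for $i=1,\dots,t$,

$$(\vartheta_i-\vartheta_{i-1})(x_i-x_{i-1})=\mathrm{gap}_{\vartheta_{i-1}}(x_i)+\mathrm{gap}_{\vartheta_i}(x_{i-1})>2\eta .$$

Both factors are therefore positive. Taking square roots, summing, and applying the Cauchy–Schwarz inequality gives $t\sqrt{2\eta}<\sqrt{\tau\ln(N/d)}$. This contradicts the choice of $\eta$ and proves the claim.

Let $C_{\theta_1},\dots,C_{\theta_t}$ be the cover, and let $P$ be the common refinement of $k$-partitions attaining $\psi(\theta_1),\dots,\psi(\theta_t)$. For a nonzero vector $s\ge0$ we have the variational formula

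$$\ln\|s\|_{1/\theta}=\max_\pi\Big(\sum_i\pi_i\ln s_i+\theta H(\pi)\Big).$$

Here $\pi$ ranges over probability vectors and $H$ is entropy with natural logarithms. The maximum is attained by $\pi_i\propto s_i^{1/\theta}$, or by the uniform distribution on the largest entries when $\theta=0$. If $s$ has $N$ entries and its $d$ largest are equal, this $\pi$ has entropy in $[\ln d,\ln N]$.

Thus at each $\theta\in J$, the convex function $\varphi_P$ has a supporting line whose slope $x$ lies in $[\ln d,\ln N]$. Choose $i$ with $x\in C_{\theta_i}$. Then

$$\varphi_P(\theta)-\theta x\le\varphi_P(\theta_i)-\theta_ix\le\psi(\theta_i)-\theta_ix\le h(x)+\eta\le\psi(\theta)-\theta x+\eta .$$

So $\varphi_P\le\psi+\eta$ on $J$. This settles the case $p=\infty$.

For finite $p$, let $Q$ be a $k$-partition and put $S=\sum_{i\le N}\sigma_i(Q)^p$. Averaging entries does not increase an $\ell_p$ norm, so the first $N$ entries of $\sigma^{(d)}(P)$ have $p$th powers summing to at most $e^{\eta p}S$. By (6), the other entries contribute at most

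$$\sum_{i>N-k}\sigma_i(Q)^p\le\frac kNS+\sum_{i>N}\sigma_i(Q)^p .$$

The total is at most $(e^{\eta p}+k/N)\|A-QA\|^p\le(e^\eta+k/N)^p\|A-QA\|^p$. □

### 4.2. A $(1+\epsilon)$-approximation in all norms

A finer grid of Ky Fan norms would reach the factor $1+\epsilon$ with about $\epsilon^{-1}\log(k/\epsilon)$ partitions. Choosing the partitions adaptively removes the factor $\epsilon^{-1}$, because a gain in one Ky Fan norm carries over to all later ones. For integers $r\ge1$, let $F^*(r)$ be the minimum of $F_Q(r)$ over $k$-partitions $Q$.

> **Halving Algorithm**
>
> **Input:** a matrix $A$, an integer $k$, and $0<\epsilon\le1$.
>
> **Output:** a partition $P$ of the rows.
>
> 1. Let $P$ be a $k$-partition attaining $F^*(1)$, and put $\Delta=kF^*(1)$.
> 2. Repeat $\lceil\log_2(k/\epsilon)\rceil$ times:
>    - Find the least $r$, if there is one, with $F_P(r)-F^*(r)>\Delta/2$. Replace $P$ by its common refinement with a $k$-partition attaining $F^*(r)$.
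>    - Replace $\Delta$ by $\Delta/2$.

**Theorem 4.** *The output has at most $k^{1+\lceil\log_2(k/\epsilon)\rceil}$ clusters, and it satisfies $\|A-PA\|\le(1+\epsilon)\,\mathbf{opt}$ in every unitarily invariant norm.*

**Proof:** We show that $F_P(s)-F^*(s)\le\Delta$ for all $s$ after step 1 and after each round. After step 1 this follows from (6), because $F_P(s)\le k\sigma_1(P)+F_Q(s)$ for every $k$-partition $Q$.

Suppose a round finds $r$ and produces $P'$. For $s<r$ the excess was already at most $\Delta/2$, and refining does not increase it. For $s\ge r$, bound the first $r$ singular values of $P'$ by those of the new $k$-partition, and the others by those of $P$. This gives

$$F_{P'}(s)\le F^*(r)+F_P(s)-F_P(r)<F_P(s)-\Delta/2\le F^*(s)+\Delta/2 .$$

At the end $\Delta\le\epsilon F^*(1)\le\epsilon F^*(s)$ for all $s$. Fan's theorem gives the result. □

**Corollary 1.** *The estimates (3) and (4) hold.*

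**Proof:** Theorem 4 gives the upper bounds for $\mathcal U$. For $\mathcal S$, Theorem 3(b) with $d=1$, $N=\lceil2k/\epsilon\rceil$ and $t=\lceil\sqrt{2\epsilon^{-1}\ln N}\,\rceil$ gives the factor $1+\epsilon$.

For fixed $\alpha$ and large $k$, the factor in Theorem 1(b) exceeds $\alpha$ for some $t=\Omega(\log k)$ in the case of $\mathcal U$, and for some $t=\Omega(\sqrt{\log k})$ in the case of $\mathcal S$. This proves (4).

For the lower bound in (3), take the largest of three bounds: the one just proved for $\alpha=2$, Theorem 2, and the trivial bound $k$ given by a matrix with $k$ distinct rows. □

## 5. Flattening the top singular values

With $d=1$, Theorem 3 misses Theorem 1 by a power of $\log k$. We now show that the lower bound is the correct one: multiplying the number of clusters by $e^{O(d)}\log k$ suffices to level off the top $d$ singular values.

The natural approach is to round the errors in the top $d$ directions to a grid. The difficulty is that the errors in one cluster may occur at arbitrarily many scales, as in Theorem 2. We round a row only when its error is comparable to the distance between two particular centers, and we show that only a few combinations of center and scale then arise.

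**Theorem 5.** *Let $1\le d<k\le K$, and let $P$ be a $K$-partition. There is a partition $P'$ with $O(e^{6d}K\log k)$ clusters such that, in every unitarily invariant norm,*

$$\|A-P'A\|\le9\,\|\sigma^{(d)}(P)\|+(d+1)\,\mathbf{opt}.$$

**Proof:** Replacing $A$ by $A_k$ multiplies every error matrix on the right by an orthogonal projection. So it increases neither $\sigma^{(d)}(P)$ nor $\mathbf{opt}$. Returning to $A$ costs at most $\|A-A_k\|\le\mathbf{opt}$. It therefore suffices to treat rows $a_i\in\mathbb R^k$ and to prove the bound with $d$ in place of $d+1$.

Write $\sigma_j=\sigma_j(P)$. If $\sigma_1=0$, take $P'=P$. Otherwise scale $A$ so that $\sigma_1,\dots,\sigma_d$ have average 1. Then $\sigma_1\le k$. Let $\nu$ be the value of $\mathbf{opt}$ for the 2-norm. In every norm,

$$\|I_d\|\le\|\sigma^{(d)}(P)\|\qquad\text{and}\qquad\nu\|I_d\|\le d\nu\|I_1\|\le d\cdot\mathbf{opt}. \tag{10}$$

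If $\nu\ge\sigma_1$, then $\|A-PA\|\le\|\sigma^{(d)}(P)\|+\nu\|I_d\|$, and $P'=P$ works. So assume $\nu<\sigma_1$.

Let $c_i$ be the center of row $i$ in $P$, and let $b_i$ be its center in a $k$-partition that is optimal for the 2-norm. Put $\ell_i=\|b_i-c_i\|$. The matrix with rows $b_i-c_i$ has $k$ columns and 2-norm at most $\sigma_1+\nu\le2k$, so

$$\sum_i\ell_i^2\le4k^3 .$$

Use the right singular vectors of $A-PA$ as coordinate axes. Let $x_i$ be the projection of $a_i-c_i$ onto the first $d$ axes, and define $s_i\ge0$ by

$$s_i^2=\sum_{j\le d}\frac{x_{ij}^2}{(1+\sigma_j)^2}.$$

Then $\sum_is_i^2\le d$ and $\|x_i\|\le2ks_i$. Put each row in the first of the following classes that applies to it.

1. *$\ell_i\le s_i/\sqrt k$.* Keep the center $c_i$. In this class $\sum\ell_i^2\le1$. Since $a_i-c_i=(a_i-b_i)+(b_i-c_i)$, the vectors $x_i$ of this class form a matrix of 2-norm at most $\nu+1$.
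2. *$\ell_i\ge k^3s_i$.* Keep the center $c_i$. Here $\|x_i\|\le2\ell_i/k^2$, so the vectors $x_i$ of this class form a matrix of Frobenius norm at most $4/\sqrt k\le3$.
3. *$s_i^2>1/d$.* Make the row its own center. There are fewer than $d^2$ such rows.
4. *All other rows.* These have $s_i>0$, and we construct new centers for them.

For a row of class 4, let $r_i$ be the integer power of two with $s_i\le r_i<2s_i$. Round each of the first $d$ coordinates of $x_i$ to one of the two nearest multiples of $r_i/\sqrt d$, at random and without bias. Make all these choices independently. Call the result $y_i$, and put $e_i=x_i-y_i$.

We have $\mathbf E(e_ie_i^T)\preceq(s_i^2/d)I$, so these expectations sum to at most $I$. Also $\|e_i\|\le r_i<2s_i$, so by independence

$$\mathbf E\Big\|\sum_i\big(e_ie_i^T-\mathbf E(e_ie_i^T)\big)\Big\|_F^2\le16\sum_is_i^4\le16,$$

where the sums run over class 4. Fix an outcome in which this Frobenius norm is at most 4. The vectors $e_i$ then form a matrix of 2-norm at most $\sqrt5\le3$.

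Let $Z$ be the set of all centers $b_i$ and $c_i$, so $|Z|\le2K$. For each integer power of two $r$, let $Z_r$ be a maximal subset of $Z$ whose points are more than $r/(4k)$ apart. By working downward from large $r$, we can arrange that $Z_{2r}\subseteq Z_r$.

Let $b_i'$ and $c_i'$ be the points of $Z_{r_i}$ nearest to $b_i$ and $c_i$. Each is at distance at most $r_i/(4k)<s_i/(2k)$ from the center it replaces. The new center of a row of class 4 is $c_i'+y_i$.

To count these centers, call a point of $Z_r$ *crowded at scale $r$* if another point of $Z_r$ lies within $2k^3r$ of it. In class 4 we have $s_i/\sqrt k<\ell_i<k^3s_i$. Hence $b_i'\ne c_i'$ and $\|b_i'-c_i'\|\le2k^3r_i$, so $c_i'$ is crowded at scale $r_i$. We use two counting lemmas, which are proved in the Appendix.

**Lemma 3.** *There are $O(K\log k)$ pairs $(z,r)$ such that $z$ is crowded at scale $r$.*

**Lemma 4.** *For each $r$, the vectors $y_i$ with $r_i=r$ take at most $e^{6d}$ values.*

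Thus there are $O(e^{6d}K\log k)$ centers in all. Let $P'$ group the rows by center. By (5), it suffices to bound the matrix of differences between the rows and their centers. Rows of class 3 contribute zero. For any other row the difference is

$$(a_i-c_i-x_i)+e_i+(c_i-c_i'),$$

where in classes 1 and 2 we set $e_i=x_i$ and $c_i'=c_i$. We bound the three corresponding matrices in turn.

- The first has singular values at most $\sigma_{d+1},\sigma_{d+2},\dots$, so its norm is at most $\|\sigma^{(d)}(P)\|$.
- The second has rank at most $d$ and 2-norm at most $(\nu+1)+3+3$, so its norm is at most $(\nu+7)\|I_d\|$.
- The third has $k$ columns and Frobenius norm at most $\sqrt d/(2k)$. Its singular values therefore sum to at most 1, and its norm is at most $\|I_1\|\le\|I_d\|$.

By (10), the total is at most $9\|\sigma^{(d)}(P)\|+d\cdot\mathbf{opt}$. □

**Corollary 2.** *The estimates (1) and (2) hold.*

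**Proof:** The lower bounds in (2) are Theorem 1(a). For the upper bounds put $d=\lfloor(\delta/7)\ln k\rfloor$. Apply Theorem 3 with $N=k$, and then Theorem 5. For large $k$ the resulting partition has at most $k^{t+\delta}$ clusters. With $\gamma$ as in Theorem 1, its factor is at most

$$9\big((k/d)^\gamma+1\big)+d+1=O\big((k/\log k)^\gamma\big).$$

For (1), take $t=1$ and $J=[0,1/2]$. The two norms in Theorem 1 are then the 2-norm and the Frobenius norm. □

## 6. Related work and conclusions

Cohen et al. (2015) sharpened the projection argument of Drineas et al. (2004), showing that $\lceil k/\epsilon\rceil$ singular vectors give a factor $1+\epsilon$ for DCP. The 2-norm of the clustering error is the basic parameter in the recovery theorems of Kumar and Kannan (2010) and Awasthi and Sheffet (2012), and Sinop (2016) studies rounding a subspace to a partition in that norm. These works do not ask for one partition that is near-optimal in several norms. We know of no earlier lower bound for that question, and no earlier bound on $K_{\mathcal U}$ or $K_{\mathcal S}$.

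The closest earlier results concern norms of the *vector of distances* from points to their centers. Alamdari and Shmoys (2017) treat the $k$-center and $k$-median objectives together. Kumar and Kleinberg (2006), Goel and Meyerson (2006), and Golovin et al. (2008) approximate all symmetric norms by pooling optimal solutions for logarithmically many partial sums. Golovin et al. also obtain a square-root saving for the $\ell_p$ norms. Theorem 3 adapts this approach to singular values.

In that setting, $t$ solutions combine into one with $tk$ centers, since each point can move to its nearest center. A matrix norm also sees the directions of the errors. Theorem 1 shows that the price of combining $t$ solutions then rises to order $k^t$, for every fixed $t$.

Several of our tools are borrowed. The $1/t^2$ rate for approximating a convex function by $t$ lines is classical (see Rote, 1992). The vector with entries $i^{-1/2}$ is used by Bollobás and Nikiforov (2004) to separate singular values from discrepancy. Nested nets, and the rounding of displacements relative to a hierarchy of centers, appear in Har-Peled and Mendel (2006) and Indyk and Wagner (2017), respectively.

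Three questions remain. We have not determined how $K_{\mathcal S}(k,1+\epsilon)$ depends on $\epsilon$. Our graphs are directed, and we do not know whether undirected graphs behave better. Finally, our upper bounds start from optimal $k$-partitions, and we have not studied how quickly partitions of the same quality can be found.

## Appendix

**Proof of Lemma 3:** Put $L=\lceil\log_2(16k^4)\rceil$ and $r'=2^Lr$. Points of $Z_{r'}$ are more than $4k^3r$ apart. Suppose $z$ is crowded at scale $r$ and belongs to $Z_{r'}$. Then the point of $Z_r$ that makes it crowded lies outside $Z_{r'}$. Two such points $z$ cannot share this neighbor, since they would then be within $4k^3r$ of each other.

So at most $|Z_r|-|Z_{r'}|$ crowded points lie in $Z_{r'}$, and at most as many lie outside it. Summing $2(|Z_r|-|Z_{2^Lr}|)$ over all powers of two gives at most $2L|Z|=O(K\log k)$. □

**Proof of Lemma 4:** Put $w_j=1+\sigma_j$, so that $w_1,\dots,w_d$ are at least 1 and have average 2. Since $s_i\le r$ and $\|e_i\|\le r$, the integer vector $v=(\sqrt d/r)\,y_i$ satisfies $\sum_{j\le d}v_j^2/w_j^2\le4d$. The number of such vectors is at most

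$$e^{4d}\prod_{j\le d}\sum_{u\in\mathbb Z}e^{-u^2/w_j^2}\le e^{4d}\prod_{j\le d}\big(1+\sqrt\pi\,w_j\big)\le e^{4d}\big(1+2\sqrt\pi\big)^d\le e^{6d}.$$

The second step is the inequality between arithmetic and geometric means. □
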